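# A blind range for the score split of TreeThresh in sparse sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** TreeThresh partitions a noisy sequence into regions of similar sparsity. It places each split at the maximum of a score statistic, used as a cheap substitute for the likelihood ratio. We ask whether the substitute sees the same signals. We answer this for the first split of a one-dimensional sequence, with a Laplace slab of parameter $a$ and a background mixing weight $w=n^{-\kappa}$, $0<\kappa<1$. Write $\ell=\log(1/w)$.

On homogeneous data the maximal statistic grows like $8\ell\log\ell/(\pi a^2)$. We find the joint limit law of its value and position, and show that the likelihood gain at the selected split tends to zero.

Such empty splits can mask real ones. Let the first $w^{-b}$ means equal $\theta$, where $0<b<1$. The block is detected for fixed $0<|\theta|<a(1+\sqrt b)$, overlooked from there up to $(1-\sqrt b)\sqrt{2\ell}$, and detected again beyond. The two boundary values are not treated. In the middle range the algorithm makes no split, for any fixed positive retention threshold, although a split with polynomially large likelihood gain is available. Splitting by likelihood over a grid of weights removes this blind range at the cost of a logarithmic factor in computation.

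*Key words and phrases.* Darling–Erdős theorem; Empirical Bayes; Non-monotone power; Score test; Self-normalized sums; Thresholding.

## 1. Introduction

The right threshold for a noisy sequence depends on how sparse the signal is, and sparsity often varies with position. The TreeThresh method of Evers and Heaton (2009) therefore combines the EbayesThresh rule of Johnstone and Silverman (2004) with recursive partitioning (Breiman et al. 1984). Its speed comes from choosing each split by a score statistic, which requires no refitting. Evers and Heaton motivate this choice by the asymptotic equivalence of the score and likelihood ratio tests.

That equivalence is a statement about fixed mixing weights and a fixed splitting proportion. Thresholding is intended for weights near zero, and the algorithm searches over all split points. Does the score split then find the changes that the likelihood would find? The consistency theorem of Evers and Heaton does not address this, since it keeps the weights away from zero and does not depend on how splits are chosen.

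We show that, in one dimension with a Laplace slab and a polynomially small weight, the answer is no. A stretch of pure noise can score higher than a stretch in which every mean is large. As a result, power is not monotone in signal strength, and we determine both points at which it changes.

The closest earlier work is that of Battey, McCullagh and Xiang (2026), on the likelihood of a two-component mixture at weight zero. They show that for heavy-tailed alternatives the density ratio is attracted to a maximally skew Cauchy law, and that its centred sum is dominated by a negative drift. The same drift drives our results. We need to control it after self-normalization, simultaneously over all split points, and in the presence of signal.

Limits of self-normalized sums at a fixed sample size go back to Logan et al. (1973); see Albrecher and Teugels (2007) for positive summands of tail index one. For maxima, the theorem of Darling and Erdős (1956) was extended to self-normalized sums by Csörgő, Szyszkowicz and Wang (2003), and to Studentized change-point statistics by Csörgő and Hu (2013). Both extensions assume attraction to the normal law. Bertoin (1998) treats stable laws with deterministic normalization. None of these covers our scores, for which we prove a strong approximation by Brownian first passage times.

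Other failures of related tests are known. Freedman (2007) shows that a score test can be inconsistent when the observed information is negative, whereas here it is always positive. Vogelsang (1999) studies non-monotone power caused by variance estimation in change-point tests for time series.

Section 2 recalls the splitting rule and section 3 states the theorems. Section 4 gives the consequence for estimation and a remedy, and section 5 concludes. The proofs are in the appendices.

## 2. Thresholding and score splitting

We observe $X_i=\mu_i+Z_i$ for $i\in I=\{1,\dots,n\}$, with independent standard normal $Z_i$. The working prior for each mean is
$$(1-w)\delta_0+w\gamma,\qquad \gamma(\mu)=\tfrac a2e^{-a|\mu|}.\tag{1}$$
Evers and Heaton use $a=1/2$, and we allow any fixed $a>0$. Put $g=\gamma*\phi$, $\beta=g/\phi-1$ and $\beta_i=\beta(X_i)$. The marginal density is $f_w=(1+w\beta)\phi$. For $A\subset I$ and a weight $v$, define
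$$l_A(v)=\sum_{i\in A}\log(1+v\beta_i),\qquad s_i(v)=\frac{\beta_i}{1+v\beta_i},$$
$$S_A(v)=\sum_{i\in A}s_i(v),\qquad V_A(v)=\sum_{i\in A}s_i(v)^2,\qquad T_A(v)=\frac{S_A(v)}{\sqrt{V_A(v)}}.$$
In every region the weight is fitted over $[w_n^*,1]$, where $w_n^*=n^{-1+o(1)}$ corresponds to the universal threshold for the whole sequence. Write $L_k=\{1,\dots,k\}$ and $R_k=I\setminus L_k$. TreeThresh begins as follows.

1. Find the maximizer $\hat w$ of $l_I$. If it equals $w_n^*$ or $1$, do not split.
2. Among splits leaving at least a fixed number of observations on each side, find the $\hat k$ that maximizes
$$\tau_k=T_{L_k}(\hat w)^2+T_{R_k}(\hat w)^2.$$
3. Retain this split if its gain $\Delta_{\hat k}$ exceeds a fixed $\lambda_0$, where
$$\Delta_k=2\{\max l_{L_k}+\max l_{R_k}-l_I(\hat w)\}.$$

If the split is retained, the steps are repeated on each side. The tree is then pruned, and the means are estimated by posterior medians. We write $\hat\tau=\tau_{\hat k}$ and $\hat\Delta=\Delta_{\hat k}$, and let $\hat A$ be the shorter side of the selected split.

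## 3. Theoretical properties

Fix $0<\kappa<1$ and put
$$w=n^{-\kappa},\qquad N=1/w,\qquad \ell=\log N,\qquad \tau_*=\frac{8\ell\log\ell}{\pi a^2}.$$

**Theorem 1 (Homogeneous data).** *Let $X_1,\dots,X_n$ be independent with density $f_w$. Then*
$$\left(\frac{\pi a^2}{8\ell}\hat\tau-\log\ell+\frac12\log\log\ell+\frac12\log\frac\pi4,\ \ \Big(1-\frac{\log|\hat A|}{\ell}\Big)\log\ell\right)$$
*converges in distribution to a pair of independent variables, the first standard Gumbel and the second standard exponential. The probability that $\hat A$ is the left side tends to $1/2$. With probability tending to one, the fitted weight on $\hat A$ is $w_n^*$ and*
$$\hat\Delta\le\exp(-\ell^{2/3}).$$

Thus $\hat\tau/\tau_*\to1$ in probability. The maximum is of order $\log n\log\log n$, against $\log\log n$ in the classical change-point theory. It is attained by cutting off a stretch of length $N^{1-o(1)}$, and that cut is worth almost nothing in likelihood.

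We now introduce a single change. The means in the *block* $B=\{1,\dots,m\}$ are altered, while the observations in the *background* $J=I\setminus B$ remain independent with density $f_w$, independently of the block. We say that the block is *detected* if $\hat\Delta\to\infty$ in probability. We say that it is *overlooked* if every conclusion of Theorem 1 continues to hold.

For an overlooked block and any fixed $\lambda_0>0$, TreeThresh returns the single region $I$ with probability tending to one. It then coincides with EbayesThresh, however the pruning is done. Dropping step 3 does not cure this. With probability tending to $1/2$, the first split puts the whole block in a region of weight $w_n^*$, which step 1 never splits again.

**Theorem 2 (Blind range).** *Fix $0<b<1$ and $\epsilon>0$. Let $m=\lfloor N^b\rfloor$ and $\mu_1=\dots=\mu_m=\theta$, where $\theta$ may depend on $n$ in ii and iii.*

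*i. If $\theta$ is fixed and $0<|\theta|<a(1+\sqrt b)$, the block is detected.*

*ii. If $a(1+\sqrt b)+\epsilon\le|\theta|\le(1-\sqrt b-\epsilon)\sqrt{2\ell}$, the block is overlooked.*

*iii. If $|\theta|\ge(1-\sqrt b+\epsilon)\sqrt{2\ell}$, the block is detected.*

The lower boundary comes from Lemma 1 below. Take $k$ observations of fixed mean $\theta$, with $\theta=0$ or $\theta>a$. Their squared self-normalized score at weight zero is asymptotically
$$\frac{4\log k}{\pi(\theta-a)^2}\,\chi_1^2.$$
For $\theta>a$, raising the mean increases the few largest scores more than the rest, so the statistic falls. The block loses to the noise at the two ends once $b/(\theta-a)^2<1/a^2$.

At the upper boundary, the largest observation in the block, about $|\theta|+\sqrt{2b\ell}$, reaches the global threshold, about $\sqrt{2\ell}$. To first order, a strong block is therefore detected only when global thresholding would already keep part of it.

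The effect also occurs when the block is drawn from the working prior itself.

**Theorem 3 (Critical length).** *Fix $0<w_1\le1$ and $\epsilon>0$. Let $\mu_1,\dots,\mu_m$ be independent draws from (1) with weight $w_1$, where $m\to\infty$ and $m\le N^{1-\epsilon}$.*

*i. If $\log m\le(a-\epsilon)\sqrt{2\ell}$, the block is overlooked.*

*ii. If $\log m\ge(a+\epsilon)\sqrt{2\ell}$, the block is detected.*

In particular, a completely dense block whose length is any fixed power of $\log n$ is overlooked.

## 4. Examples

**4.1. The cost in estimation.** In Theorem 2.ii take $\theta^2=2\rho\ell$, with $\rho>0$ and $\sqrt\rho+\sqrt b<1$. The proof shows that $\max_{i\in B}\hat w(1+\beta_i)\to0$ in probability. Hence, for fixed $\lambda_0>0$ and with probability tending to one, every posterior median in the block is zero and the squared error is at least $m\theta^2$.

A rule that keeps the block and sets everything else to zero has expected loss at most $m+2nw/a^2$. This is $m(1+o(1))$ when $b\kappa>1-\kappa$. TreeThresh then loses a factor of at least $(2\rho\kappa-o(1))\log n$ to that rule.

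For instance, let $a=1/2$, $\kappa=0.9$ and $b=1/4$. The block has length about $n^{0.225}$ and contains almost all the non-zero means. As $n\to\infty$, it is detected if $\theta=0.1$, and overlooked if $\theta=1$ or $\theta=\sqrt{0.4\log n}$.

**4.2. Splitting by likelihood.** Let $\tilde\Delta_k$ be defined as $\Delta_k$, but with both maxima restricted to $\hat w$ and the weights $2^{-j}\ge w_n^*$, $j\ge1$. Then $\tilde\Delta_k\le\Delta_k$, and cumulative sums give all the $\tilde\Delta_k$ in $O(n\log n)$ operations.

**Proposition.** *In the setting of Theorem 1, $\max_k\tilde\Delta_k\le4\log\log n+O_P(1)$. In the settings of Theorem 2.i, Theorem 2.ii and Theorem 3.i, there is a $\delta>0$ such that $\max_k\tilde\Delta_k\ge\delta m$ with probability tending to one.*

In the blind range, therefore, the split maximizing $\tilde\Delta_k$ gains at least $\delta N^b$, while the score split gains at most $\exp(-\ell^{2/3})$.

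## 5. Conclusion

In the sparse setting studied here, the score and likelihood ratio splits are far from equivalent. The score statistic is inflated on empty stretches and deflated on dense ones, and this produces a range of strong signals for which TreeThresh does not split at all.

Our results concern one dimension, the Laplace slab and a block at one end of the sequence. Detection refers to the gain at the first split, and we make no claim about how accurately the block is then located. The approximations have errors that decay only logarithmically, so the limit law is not offered as a finite-sample calibration.

## Appendix A. Self-normalized sums

The function $1+\beta(x)=\int e^{\mu x-\mu^2/2}\gamma(\mu)\,d\mu$ is even, log-convex and increasing in $|x|$, with $0<1+\beta(0)<1$. Also $E\beta(Z)=0$. The formula
$$g(x)=\tfrac a2e^{a^2/2}\{e^{-ax}\Phi(x-a)+e^{ax}\Phi(-x-a)\}$$
shows that, as $x\to\infty$,
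$$g(x)\asymp e^{-ax},\qquad \beta(x)\asymp e^{(x-a)^2/2},\qquad(\log\beta)'(x)=x-a+O(1/x).$$

Fix $\theta\ge0$, and put $c=\theta-a$ and $Y_i=\beta(\theta+Z_i)$. Define $q(t)=\beta(x)$, where $P(|\theta+Z|>x)=1/t$. Then $Y_i=q(\xi_i)$ with independent $\xi_i$ satisfying $P(\xi_i>t)=1/t$.

Write $h(t)=q(t)/t$ and $r=\sqrt{2\log t}$. The hazard rate of $|\theta+Z|$ is $x-\theta+O(1/x)$, and $r=x-\theta+o(1)$. Therefore
$$\frac{d\log h}{dr}=c+O(1/r).\tag{2}$$
In particular $h(t)=e^{cr}r^{O(1)}$, and
$$h(u)/h(t)=1+O\big(|\log(u/t)|/r\big)\quad\text{when }|\log(u/t)|\le r.\tag{3}$$
As $h$ is slowly varying, Karamata's theorem gives
$$E[Y^2;\xi\le t]=\int_1^th(u)^2\,du=O(q(t)^2/t),\qquad\text{so}\qquad\sum_{i\le k}Y_i^2=O_P(q(k)^2).\tag{4}$$
Finally, if $\theta=0$ or $\theta>a$, then
$$E[Y;\xi\le t]=h(t)\{r/c+O(1)\}.\tag{5}$$
Indeed, the left side has derivative $hr$ with respect to $r$, while $d(hr/c)/dr=h\{r+O(1)\}$ by (2). For $\theta>a$, integrate up to $r$. For $\theta=0$, integrate from $r$ to infinity and use $EY=0$. In both cases the integral of $h$ is $O(h(t))$.

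Let $T_k^\theta=\sum_{i\le k}Y_i\big/\big(\sum_{i\le k}Y_i^2\big)^{1/2}$.

**Lemma 1.** *Let $\theta=0$ or $\theta>a$. There is a sequence $(H_k)$, distributed as the first passage times of standard Brownian motion to the levels $1,2,\dots$, such that almost surely*
$$T_k^\theta=\frac{2}{c\sqrt\pi}\sqrt{\Gamma_k}+O\big((\log\log k)^2\big),\qquad\Gamma_k=\frac{k^2\log k}{H_k}.$$

*Proof.* Let $t=2^j$ and $t/2<k\le t$. For a large constant $C$, each of the following statements fails with probability $O(j^{-2})$.

(a) For all $k\le t$, the sum of $Y_i1\{\xi_i\le t\}$ over $i\le k$ is within $Cq(t)\log j$ of its mean. This is Bernstein's maximal inequality with (4).

(b) At most $C\log j$ indices $i\le t$ have $\xi_i>t$, and none has $\xi_i>tj^2$.

(c) Some $i\le t/2$ has $\xi_i\ge t/(C\log j)$.

(d) Over the indices $i\le t$ with $\xi_i\le t/j^5$, we have $\sum\xi_i^2\le t^2/j^3$ and $\sum Y_i^2\le q(t)^2/j^3$. This is Markov's inequality with (3) and (4).

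By Borel–Cantelli, all four hold for every large $j$. Put $\Sigma_k=\sum_{i\le k}\xi_i^2$. By (c), $k/\sqrt{\Sigma_k}=O(\log j)$. By (b)–(d) and (3),
$$\sum_{i\le k}Y_i^2=h(t)^2\,\Sigma_k\{1+O(r^{-1}\log j)\}.$$
By (b) and Cauchy–Schwarz, the terms with $\xi_i>t$ contribute $O(\sqrt{\log j})$ to $T_k^\theta$. Hence (a) and (5) give
$$T_k^\theta=\frac k{\sqrt{\Sigma_k}}\Big\{\frac rc+O(\log j)\Big\}+O(\sqrt{\log j})=\frac{\sqrt{2\log k}}{c}\,\frac k{\sqrt{\Sigma_k}}+O(\log^2j).$$

Now set $\Theta_i=\{\Phi^{-1}(\frac12+\frac1{2\xi_i})\}^{-2}$. This has the law of $1/Z^2$, which is that of the passage time to level one. Expanding $\Phi^{-1}$ at $1/2$ gives $\Theta_i=(2/\pi)\xi_i^2+O(1)$ uniformly. So $H_k=\sum_{i\le k}\Theta_i$ satisfies $H_k=(2/\pi)\Sigma_k+O(k)$, and the result follows. ∎

We use the following classical result (Darling and Erdős 1956; Leadbetter, Lindgren and Rootzén 1983, Theorem 12.3.5). If $U$ is the centred stationary Gaussian process with covariance $e^{-|u|/2}$, then as $D\to\infty$,
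$$\tfrac12\sup_{[0,D]}U_+^2-\log D-\tfrac12\log\log D+\tfrac12\log(4\pi)\tag{6}$$
converges to the standard Gumbel law.

**Lemma 2.** *Let $K\to\infty$, $\Lambda=\log K$ and $y=\log\Lambda-\frac12\log\log\Lambda-\frac12\log\pi$. For $0\le x<x'\le\infty$, let $Q[x,x')$ be the maximum of $\Gamma_k/(2\Lambda)-y$ over the $k\le K$ with*
$$x\le(1-\Lambda^{-1}\log k)\log\Lambda<x'.$$
*Then $P(Q[x,x')\le z)\to\exp\{-e^{-z}(e^{-x}-e^{-x'})\}$, and the maxima over finitely many disjoint intervals are asymptotically independent.*

*Proof.* Let $W$ be a Brownian motion with passage times $H_k$, and put $U(u)=e^{-u/2}W(e^u)$. We have $W(t)^2/t=k^2/H_k$ at $t=H_k$, and
$$W(t)_+^2/t\le(1+1/k)^2k^2/H_k\quad\text{on }[H_k,H_{k+1}].$$
Also $\log H_k=2\log k+O_P(1)$.

For a bounded interval $[x,x+\delta)$, the maximum of $k^2/H_k$ is therefore, up to $o_P(1)$, the supremum of $U_+^2$ over an interval of length $D=2\Lambda\delta/\log\Lambda$ whose endpoints are perturbed by $O_P(1)$. By (6), moving the endpoints by $O(\sqrt\Lambda)$ leaves this supremum unchanged with probability tending to one. Since $U$ is strongly mixing, disjoint intervals give asymptotically independent suprema.

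For this $D$, the centring in (6) is $y+\log\delta+o(1)$. The factor $\Lambda^{-1}\log k$ lowers $k^2/(2H_k)$ at the maximum by an amount between $x$ and $x+\delta$, up to $o_P(1)$. Thus the limit points of $P(Q[x,x+\delta)\le z)$ lie between $\exp(-\delta e^{-z-x})$ and $\exp(-\delta e^{-z-x-\delta})$. Subdividing and letting $\delta\to0$ proves the lemma for bounded intervals.

It remains to control large $x$. For $u\ge1$,
$$P\Big(\max_{e^j\le k\le e^{j+1}}k^2/H_k>u\Big)\le C\sqrt u\,e^{-u/2}.$$
To see this, divide the range into $\lceil u\rceil$ parts of ratio at most $e^{1/u}$. On a part starting at $k_1$, we have $k^2/H_k\le e^{2/u}k_1^2/H_{k_1}$, and $k_1^2/H_{k_1}$ is $\chi_1^2$.

Apply this bound with $u=2(y+z)\{2-(j+1)/\Lambda\}$, which is at most $2(y+z)\Lambda/(j+1)$, and sum over $j\le\Lambda(1-x/\log\Lambda)$. The sum is dominated by a geometric series, giving
$$\limsup P(Q[x,\infty)>z)\le Ce^{-z-x}.$$
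Letting $x\to\infty$ completes the proof. ∎

Lemmas 1 and 2 imply that, for $\theta=0$ or $\theta>a$,
$$\max_{k\le K}(T_k^\theta)^2=(1+o_P(1))\frac{8}{\pi c^2}\log K\log\log K.\tag{7}$$
The next lemma handles growing $\theta$. The monotonicity it uses is of the kind studied by Marshall, Olkin and Proschan (1967).

**Lemma 3.** *Fix $\theta_1>a$ and $\delta>0$, and construct all the $T_k^\theta$ from the same $Z_i$. Almost surely there is a $k_1$ such that*
$$0<T_k^\theta\le(1+\delta)T_k^{\theta_1}\quad\text{for all }k\ge k_1\text{ and }\theta\ge\theta_1.$$

*Proof.* The function $\psi(x)=1+\beta(x_+)$ is positive, non-decreasing and log-convex. Put $\psi_i=\psi(\theta+Z_i)$, $\rho_i=(\log\psi)'(\theta+Z_i)$ and $P_k(\theta)=\sum_{i\le k}\psi_i/(\sum_{i\le k}\psi_i^2)^{1/2}\ge1$. Since $\psi_i$ and $\rho_i$ are similarly ordered, Chebyshev's association inequality gives
$$\frac{d}{d\theta}\log P_k=\frac{\sum\psi_i\rho_i}{\sum\psi_i}-\frac{\sum\psi_i^2\rho_i}{\sum\psi_i^2}\le0.$$

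For every $\theta\ge\theta_1$,
$$|\beta(\theta+Z_i)-\psi_i|\le2+\{1+\beta(\theta_1+Z_i)\}1\{\theta_1+Z_i<0\}.$$
The right side has mean at most $3$, so its sum over $i\le k$ is almost surely $O(k)$. On the other hand $\max_{i\le k}Z_i=\sqrt{2\log k}+o(1)$ almost surely, so $k^{-1}\max_{i\le k}\psi(\theta_1+Z_i)\to\infty$. Hence $T_k^\theta/P_k(\theta)\to1$ uniformly in $\theta\ge\theta_1$, and the lemma follows. ∎

## Appendix B. Proofs of the theorems

We write "w.h.p." for "with probability tending to one". The symbol $\delta$ denotes a positive constant that may change from line to line. Throughout, $0\le m\le N^{1-\epsilon}$.

### B.1. The background

For $u,v\in[0,1/2]$ we have $-2\le s_i(v)\le1/v$, and
$$s_i(u)=\frac{s_i(v)}{1+(u-v)s_i(v)}=s_i(v)-(u-v)s_i(u)s_i(v).$$
Put $\eta=|u-v|\sqrt{V_A(v)}$ and $\eta'=|u-v|\max_{i\in A}|s_i(v)|\le\eta$. If $\eta'\le1/2$, Cauchy–Schwarz gives
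$$T_A(u)=T_A(v)\{1+O(\eta')\}+O(\eta).\tag{8}$$

Following Johnstone and Silverman (2004), define $\zeta>0$ by $\beta(\zeta)=N$, so that $\zeta=\sqrt{2\ell}+O(1)$. Set
$$p=w\int_{|x|>\zeta}g\asymp we^{-a\zeta},\qquad\omega=(\log\ell)^{1/10},\qquad K=\lfloor1/(p\omega)\rfloor.$$
Then $np\ge n^\delta$ and $\log K=\ell+O(\sqrt\ell)$. In this subsection $q$ refers to $\theta=0$. We have $q(t_0)=N$ at $t_0=1/P(|Z|>\zeta)\asymp\zeta/p$.

Under $f_w$ the score $s_i(w)$ has mean zero and variance
$$\sigma^2=\int\frac{\beta^2\phi}{1+w\beta}\asymp N^2p.$$
Indeed, $|x|>\zeta$ contributes between $N^2p/4$ and $N^2p$, and the rest is $O(N^2/t_0)$ by (4).

The squared Hellinger distance between $f_w$ and $\phi$ is at most $w^2\sigma^2=O(p)$. Since $Kp\to0$, we can couple the first $K$ and the last $K$ background observations with independent standard normals, so that they agree w.h.p. By (3), $q(K)\asymp N/(\zeta\omega)$ and $q(K/\omega)\asymp N/(\zeta\omega^2)$. Each of these two groups therefore satisfies
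$$\sum\beta_i^2=O_P(N^2/\ell),\qquad\max\beta_i\ge\delta N/(\zeta\omega^2)\quad\text{w.h.p.}\tag{9}$$

Call an observation *visible* if $\beta_i\ge N$. In the background this has probability at least $p$, and it implies $s_i(v)\ge N/3$ for all $v\le2w$. Hence w.h.p. $V_J(v)\ge\delta N^2np$ for all $v\le2w$. Since $S_J'=-V_J$ and $S_J(w)=O_P(N\sqrt{np})$, w.h.p.
$$S_J(w/2)\ge\delta Nnp,\qquad S_J(2w)\le-\delta Nnp.\tag{10}$$

### B.2. General blocks

Write $T_k^B=T_{L_k}(0)$ for $k\le m$. We use two conditions, both vacuous when $m=0$.

**(P)** W.h.p. $T_m^B\ge0$, and $\min_{k\le m}T_k^B\ge-O_P(1)$.

**(F)** For some $\epsilon>0$, w.h.p. $\sum_{i\in B}|\beta_i|\le N^{1-\epsilon}$.

A side of a split is *short* if it contains at most $K$ background observations, and *long* otherwise. For a short side $A$ that meets $J$, write $T''=T_{A\cap J}(0)$. By Lemma 1 and (7), uniformly over such sides,
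$$-(1+o_P(1))\sqrt{\tau_*}\le T''\le O_P(\log^2\ell).\tag{11}$$
Short right sides have $T_A(0)=T''$. Under (P), short left sides that meet $J$ satisfy w.h.p.
$$\min(T'',0)\le T_A(0)\le T_m^B+\max(T'',0).\tag{12}$$
Consequently, under (P),
$$\min_{A\text{ short}}T_A(0)\ge-(1+o_P(1))\sqrt{\tau_*}.\tag{13}$$

**Lemma 4.** *Assume (F). Then $\hat w-w=O_P(1/(\sigma\sqrt n))=o_P(w)$. Uniformly over splits with two long sides, $\tau_k=o_P(\tau_*)$. Uniformly over splits with a short side $A$,*
$$\tau_k=T_A(\hat w)^2\{1+O_P(n^{-\delta})\},\qquad T_A(\hat w)=T_A(0)\{1+O_P(\ell^{-1/2})\}+O_P(\ell^{-1/2}).$$

*Proof.* The block contributes at most $2N^{1-\epsilon}$ to any score sum. So $S_I(w)=O_P(\sigma\sqrt n)$, while w.h.p. $-S_I'\ge\delta n\sigma^2$ on $[0,2w]$. This gives the rate for $\hat w$, and shows that $S_I(\hat w)=0$ w.h.p.

It follows that $\tau_k=T_A(\hat w)^2\{1+V_A(\hat w)/V_{I\setminus A}(\hat w)\}$. For short $A$, (9) and (F) give $V_A(0)=O_P(N^2/\ell)$. The variance ratio is then $O_P(1/(np))$, and (8) applies with $v=0$ and $\eta=O_P(\ell^{-1/2})$. This proves both assertions for short sides.

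Let $A$ be long, with $k$ background observations. By (9), w.h.p. $\sqrt{V_A(w)}\ge\delta N/(\zeta\omega^2)$, so the block's contribution to the numerator of $T_A(w)$ is negligible.

For $k\le\omega/p$, Kolmogorov's inequality bounds the background sums by $O_P(N\sqrt\omega)$. Thus $T_A(w)^2=O_P(\ell\omega^5)=o_P(\tau_*)$, uniformly.

For $k>\omega/p$, Chebyshev's inequality along a doubling sequence shows that w.h.p. every such side has at least $kp/4$ visible observations. Hence $V_A(w)\ge\delta k\sigma^2$. The Hájek–Rényi inequality gives $\max_AS_{A\cap J}(w)^2/(k\sigma^2)=O_P(\log n)$, which is again $o_P(\tau_*)$.

Finally, (8) transfers these bounds from $w$ to $\hat w$, because $\eta'=o_P(1)$ and $\eta\le|\hat w-w|\sqrt{V_I(w)}=O_P(1)$. ∎

**Lemma 5.** *Assume (P) and (F), and that w.h.p. $\max_{k\le m}(T_k^B)^2\le(1-\epsilon)\tau_*$. Then the block is overlooked.*

*Proof.* Take the same $\epsilon$ in all the hypotheses. By Lemma 4, (7), (11) and (12), the statistic is at most $(1-\epsilon/4+o_P(1))\tau_*$ for every split with two long sides. The same holds for every split whose short side has fewer than $N^{1-\epsilon/4}$ background observations.

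For the remaining short sides, w.h.p. $\sqrt{V_{A\cap J}(0)}\ge N^{1-\epsilon/2}$, since $q(t)=t^{1+o(1)}$. By (F),
$$T_A(0)=T''\{1+O(N^{-\epsilon})\}+O(N^{-\epsilon/2}).$$
Lemmas 1 and 4 now show that, uniformly, the statistic equals $4\Gamma_k/(\pi a^2)+o_P(\ell)$, where $k=|A\cap J|$. The two ends give independent copies of $(\Gamma_k)$.

Apply Lemma 2 to each end. In the limit, the overall maximum centred at $y+\log2$ is standard Gumbel. Its rescaled position is an independent standard exponential, and each end wins with probability $1/2$. We may replace $\Lambda$ by $\ell$ because $\Lambda=\ell+O(\sqrt\ell)$, and we may replace $\log k$ by $\log|A|$. This gives the stated limit law. In particular, w.h.p. $8w|\hat A|\le\exp(-\ell^{2/3})$.

By (11), the winning side has $S_{\hat A}(0)<0$ w.h.p. The concave function $l_{\hat A}$ is then decreasing from $l_{\hat A}(0)=0$. Its maximizer is $w_n^*$ and its maximum is negative.

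On the other side, (10) gives $S_{I\setminus\hat A}(2w)\le S_I(2w)+2|\hat A|<0$, so the fitted weight $v$ is at most $2w$. Therefore
$$l_{I\setminus\hat A}(v)=l_I(v)-l_{\hat A}(v)\le l_I(\hat w)-|\hat A|\log(1-v)\le l_I(\hat w)+4w|\hat A|.$$
Thus $\hat\Delta\le8w|\hat A|$, as required. ∎

For detection we need a lower bound on the gain. Suppose $w/2\le\hat w\le1/2$, and let $S$, $V$ and $T$ be evaluated at $\hat w$ on one side $A$ of the selected split. For $-\hat w/2\le d\le1/4$, the weight $\hat w+d$ is admissible and every $ds_i(\hat w)\ge-1/2$. Hence
$$\hat\Delta/2\ge l_A(\hat w+d)-l_A(\hat w)=\sum_{i\in A}\log\{1+ds_i(\hat w)\}\ge dS-d^2V.$$
Taking $d=S/(2V)$, truncated to this interval, yields
$$\hat\Delta\ge\begin{cases}\min(T^2/2,\ S/4),&S>0,\\ \min(T^2/2,\ \hat w|S|/2),&S<0.\end{cases}\tag{14}$$
In our models $X_1$ and $X_n$ have uniformly bounded densities. So $V\ge\min\{s_1(\hat w)^2,s_n(\hat w)^2\}$ is bounded away from zero in probability. In particular, $T\to+\infty$ implies $\hat\Delta\to\infty$.

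**Lemma 6.** *Assume (P), and that w.h.p. the block contains at least $\ell^5$ visible observations. Then it is detected.*

*Proof.* By (10), w.h.p. $S_I(w/2)\ge S_J(w/2)-2m>0$. The bounded variables $s_i(1/2)$ have a negative mean under $\phi$, so w.h.p. $S_I(1/2)<0$. Thus $w/2\le\hat w\le1/2$ and $S_I(\hat w)=0$.

If $\hat w\le2w$, then $S_B(\hat w)\ge\ell^5N/3-2m$. Otherwise $S_B(\hat w)=-S_J(\hat w)\ge\delta Nnp$ by (10). In either case $S_B(\hat w)\ge\ell^5N/4$. Since $-2\le s_i(\hat w)\le2N$,
$$V_B(\hat w)\le2N\{S_B(\hat w)+2m\}+4m\le3NS_B(\hat w).$$
Hence $\hat\tau\ge\tau_m\ge\ell^5/12$, and one side $A$ of the selected split has $T^2\ge\ell^5/24$.

If $S>0$ or $\hat w|S|\ge\ell$, we conclude by (14). Otherwise $\hat w\sqrt V\le5\ell^{-3/2}$. Applying (8) and the identity preceding it, with $v=\hat w$ and $u=0$, gives
$$T_A(0)\le-\ell^{5/2}/6,\qquad\max_{i\in A}\beta_i\le20N\ell^{-3/2}.$$
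By (9), the second inequality forces $A$ to be short w.h.p. The first then contradicts (13). So this last case has probability tending to zero. ∎

### B.3. Completion of the proofs

**Proof of Theorem 1.** Apply Lemma 5 with $m=0$. ∎

**Proof of Theorem 2.** By symmetry take $\theta>0$, and put $\theta_1=a(1+\sqrt b)+\epsilon$. For fixed $\theta$ we have $E\beta(\theta+Z)\in(0,\infty]$, so (P) follows from the strong law. For $\theta\ge\theta_1$, it follows from Lemma 3 and the bound $|T_k^\theta|\le\sqrt k$.

Let $z=\sqrt{2\log m}$. W.h.p. $\max_{i\le m}|Z_i|\le z$. Since $|\beta(x)|\le Ce^{x^2/2}$,
$$m\,E\big[|\beta(\theta+Z)|;\,|Z|\le z\big]\le Cz\,e^{(z+\theta)^2/2}.$$
Markov's inequality gives (F) in cases i and ii.

*Case ii.* By Lemma 3 and (7),
$$\max_{k\le m}(T_k^B)^2\le\Big\{\frac{a^2b}{(\theta_1-a)^2}+o_P(1)\Big\}\tau_*.$$
The constant is less than one, so Lemma 5 applies.

*Case i.* We first show that w.h.p. $\max_kT_k^B\ge\sqrt{(1+\delta)\tau_*}$.

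- For $\theta>a$, this follows from (7) and (P), since $(\theta-a)^2<a^2b$.
- For $\theta<a$, the numerator of $T_m^B$ is w.h.p. at least $\delta m$. The denominator is $O_P(mh(m))$ by (4), and $1/h(m)$ exceeds every power of $\ell$ by (2).
- For $\theta=a$, the Gaussian tail estimate gives $h(t)\asymp1/r$, so $E[Y;\xi\le m]\asymp\sqrt\ell$. By (4) and Chebyshev's inequality, the numerator of $T_m^B$ is w.h.p. at least $\delta m\sqrt\ell$. The denominator is $O_P(m/\sqrt\ell)$, so $(T_m^B)^2/\tau_*\to\infty$ in probability.

By Lemma 4 and (13), the selected split has w.h.p. a short side with $T_A(\hat w)\ge\sqrt{\tau_*}$. Now (14) gives detection.

*Case iii.* Each block observation is visible with probability at least $N^{-(\sqrt b-\epsilon)_+^2+o(1)}$. The binomial number of visible observations therefore has mean at least $N^\delta$, and Lemma 6 applies. ∎

**Proof of Theorem 3.** In the block, $P(|X_i|>x)\asymp e^{-ax}$ and $E\beta_i=\infty$, so (P) holds by the strong law. In case ii the expected number of visible observations is of order $me^{-a\zeta}\gg\ell^5$, and Lemma 6 applies.

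In case i we have $m=N^{o(1)}$ and $\max_{i\in B}|X_i|\le(1-\epsilon/a)\sqrt{2\ell}+O_P(1)$, which gives (F). Write $\beta_i=\tilde q(\xi_i)$, where $\tilde q$ is defined as $q$ was but for the density $f_{w_1}$. The hazard rate of $|X_i|$ tends to $a$, so $d\log\tilde q/d\log u\to\infty$. Hence $E[|\beta_i|;\xi_i\le u]=O(\tilde q(u)/u)$.

Take $t=2^j$ and $u=t/(C\log j)$. By Chernoff bounds, the following hold except with probability $O(j^{-2})$:

- some $i\le t/2$ has $\xi_i>u$;
- only $O(\log j)$ indices $i\le t$ have $\xi_i>u$;
- the remaining $|\beta_i|$, $i\le t$, sum to $O(\tilde q(u)\log j)$.

On this event $|T_k^B|=O(\log j)$ for $t/2<k\le t$. By Borel–Cantelli, $\max_{k\le m}|T_k^B|=O_P(\log\ell)$, and Lemma 5 applies. ∎

**Proof of the Proposition.** On homogeneous data and for a fixed weight $v$, the process $\exp\{l_{L_k}(v)-l_{L_k}(w)\}$ is a non-negative martingale with mean one. Ville's inequality and a union bound over the $O(\log n)$ grid points bound all these log-ratios by $\log\log n+O_P(1)$. For $v=\hat w$, concavity gives the bound $(\hat w-w)S_{L_k}(w)$. This is uniformly $O_P(1)$ by Lemma 4 and Kolmogorov's inequality. The same bounds hold for $R_k$, and $l_I(\hat w)\ge l_I(w)$, which proves the first claim.

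In the other settings, $\tilde\Delta_m\ge2\{l_B(v)-l_B(\hat w)\}$ for every grid point $v$. By (F), $l_B(\hat w)\le\hat w\sum_{i\in B}|\beta_i|=o_P(1)$. For a fixed block distribution, $E\log(1+v\beta_1)$ vanishes at $v=0$ and has right derivative $E\beta_1\in(0,\infty]$ there. It is therefore positive at some fixed $v=2^{-j}$, and w.h.p. $l_B(v)\ge\delta m$. In Theorem 2.ii, apply this with $\theta_1$ and use that $|\theta+Z|$ is stochastically increasing in $|\theta|$. ∎
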